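# The Smallest Range of Exactly Doubly Robust Estimators for Means with Missingness at Random

Claude

*Autonomous unpublished manuscript*

**Abstract:** With fixed working models, the augmented inverse probability weighting (AIPW) estimator is exactly unbiased if either model is correct. However, for an outcome in $[-M,M]$ and propensity scores at least $\eta$, it can be as large as $(2/\eta-1)M$ at every sample size $n$. We ask how much of this overshoot is forced by exact double robustness. When the working outcome regression approaches the ends of the outcome range, the answer is precisely the fraction $1/n$. In particular, the sharp worst-case bound is $M\{1+2(1-\eta)/(n\eta)\}$. It is attained by an estimator whose variance, when both models are correct, exceeds the efficiency bound by only $O(n^{-2})$. We also give an explicit sequential construction with nearly optimal range. Under either model, it is exactly unbiased and satisfies a sub-Gaussian error bound with effective sample size $n\eta$ at all confidence levels.

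**Keywords:** augmented inverse probability weighting; boundedness; calibration; double robustness; non-asymptotic

**MSC:** 62D10; 62G05

## 1. Introduction

An estimate of a bounded mean should be a possible value of that mean. Without missingness, the sample average meets this requirement and is also unbiased. With missingness at random, the usual way to retain unbiasedness is augmented inverse probability weighting (AIPW) [1], which can produce impossible values. Wang and Deng [2] derived a non-asymptotic error bound for the oracle AIPW estimator from two facts: it is exactly unbiased, and its summands are bounded by $(2/\eta-1)M$. Here $M$ bounds the outcome and $\eta$ bounds the propensity score from below. The first fact survives the misspecification of either working model. It is natural to ask whether the constant in the second fact is the price of this protection.

The closest earlier discussion is that of Robins et al. [3] (Section 4.1). They argued that unbiasedness and boundedness are in conflict, on the grounds that symmetric unbiased estimators have the AIPW form, and they preferred boundedness when the weights are highly variable. The bounded estimators of [3], Tan [4], Gruber and van der Laan [5], and Kallus and Uehara [6] are doubly robust in the asymptotic sense and are generally biased in finite samples.

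Other work keeps exact unbiasedness. Hoeffding [7] studied range-preserving unbiased estimation in the multinomial model. Mickey [8] constructed design-unbiased ratio and regression estimators, which need not respect the range. Aronow and Lopatto [9] found the minimax design-unbiased estimator for bounded outcomes under squared error, and it is again of Horvitz–Thompson type. To our knowledge, the smallest range compatible with exact double robustness has not been determined.

In this paper, we determine it for every sample size. Once estimators other than sample averages are admitted, the conflict described in [3] becomes $n$ times smaller. We first show that the overshoot of AIPW can always be divided by $n$ at a second-order cost in variance. No further reduction is possible if the working regression approaches the ends of the outcome range. We then give explicit weights with nearly the same range, derive their error bounds, and treat estimated nuisance models by cross-fitting.

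## 2. Notations

### 2.1. Missingness at Random

We observe $n$ independent copies $O_i$ of $O=(Z,ZY,X)$, where $Z=1$ indicates that the outcome $Y$ is recorded. Write
$$e(x)=P(Z=1\mid X=x),\qquad m(x)=E(Y\mid X=x),\qquad \tau=E(Y).$$
The following assumptions are in force throughout.

**Assumption 1** (Missingness at random)**.** $Z\perp\!\!\!\perp Y\mid X$.

**Assumption 2** (Positivity)**.** $e(X)\ge\eta$ *for a known* $\eta\in(0,1)$.

Except in Section 4.2, we also assume $|Y|\le M$. Fix working models $e^*(x)\in[\eta,1]$ and $m^*(x)\in[-M,M]$. We call an estimator $T(O_1,\dots,O_n)$ *exactly doubly robust* if $E(T)=\tau$ under every such distribution for which $e=e^*$ or $m=m^*$.

### 2.2. Augmented Weighting Estimators

Let $\mathbf X=(X_1,\dots,X_n)$, $\mathbf Z=(Z_1,\dots,Z_n)$, $e_i=e^*(X_i)$ and $c_i=1/e_i-1$. We write $E^*$ for expectation when $\mathbf X$ is fixed and the $Z_i$ are independent Bernoulli$(e_i)$ variables.

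Consider bounded weights $w_i=w_i(\mathbf X,\mathbf Z)\ge0$ with $w_i=0$ whenever $Z_i=0$, and define
$$\widehat\tau_w=\frac1n\sum_{i=1}^n\big[m^*(X_i)+w_i\{Y_i-m^*(X_i)\}\big].\tag{1}$$
The choice $w_i=Z_i/e_i$ gives the AIPW estimator $\widehat\tau$. With the true $e$ and $m$ as working models, it gives the oracle estimator $\widehat\tau^*$.

For every $n$, the infimum and supremum of $\widehat\tau$ over all samples are $-M-K_-$ and $M+K_+$, where
$$K_\pm=\sup_x\Big\{\frac1{e^*(x)}-1\Big\}\{M\mp m^*(x)\}\le\frac{2M(1-\eta)}\eta .\tag{2}$$
The extreme case of (2) yields the constant $(2/\eta-1)M$ of [2].

Put
$$u_i=\frac{M+m^*(X_i)}{2M}\in[0,1],\qquad v_i=(1-u_i,\ u_i).$$
Coordinates in $\mathbb R^2$ are indexed by $0$ and $1$, and inequalities between vectors are coordinatewise.

**Lemma 1.** *(i) If $E^*w_i=1$ for all $i$ and $\mathbf X$, then $\widehat\tau_w$ is exactly doubly robust.*

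*(ii) If $\sum_iw_iv_i\le\sum_iv_i+s$ for a vector $s=(s_0,s_1)$, then*
$$-M-2Ms_1/n\le\widehat\tau_w\le M+2Ms_0/n.$$

**Proof.** With $\delta=m-m^*$,
$$\widehat\tau_w-\tau=\frac1n\sum_i\{m(X_i)-\tau\}+\frac1n\sum_i(w_i-1)\delta(X_i)+\frac1n\sum_iw_i\{Y_i-m(X_i)\}.\tag{3}$$
The first and third terms have mean zero. The second vanishes if $m=m^*$ and has mean zero if $e=e^*$. This proves (i).

For (ii), use $Y_i-m^*(X_i)\le2M(1-u_i)$ and $m^*(X_i)+2M(1-u_i)=M$ in (1). The lower bound is symmetric. □

## 3. The Smallest Range for Bounded Outcomes

### 3.1. Lower Bound

The lower bound applies to all estimators, whether or not they have the form (1).

**Theorem 1.** *Let $T$ be exactly doubly robust. If $\sup_xm^*(x)=M$, then $\sup T\ge M+K_+/n$. If $\inf_xm^*(x)=-M$, then $\inf T\le-M-K_-/n$.*

**Proof.** By symmetry, it suffices to prove the first statement. Taking $Y\equiv M$ and $e=e^*$ shows that $\sup T\ge M$, so assume $K_+>0$. Averaging over permutations of the units preserves expectations and does not increase the supremum. We may therefore assume that $T$ is symmetric.

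Fix $x$ with $m^*(x)<M$, and fix $x'\ne x$. Let $X=x$ with probability $t$ and $X=x'$ otherwise, and let $Y\in\{-M,M\}$. At $x'$, use propensity $e^*(x')$ and outcome mean $m^*(x')$. At $x$, use propensity $p\in[\eta,1]$ and outcome mean $y$.

If $y=m^*(x)$ or $p=e^*(x)$, then $E(T)=\tau$ for all $t\in(0,1)$. Expand both sides in the linearly independent polynomials $\binom nkt^k(1-t)^{n-k}$. The coefficients for $k=1$ give
$$(1-p)A+pB(y)=\frac{(n-1)m^*(x')+y}{n}.\tag{4}$$
Here $A$ and $B(y)$ are the conditional means of $T$ given $X_1=x$, $X_2=\dots=X_n=x'$, and $Z_1=0$ or $Z_1=1$, respectively. Neither depends on $p$ or $t$, and $A$ does not depend on $y$.

Setting $y=m^*(x)$ and varying $p$ in (4) gives $nA=(n-1)m^*(x')+m^*(x)$. Setting $y=M$ and $p=e^*(x)$ then gives
$$nB(M)=(n-1)m^*(x')+M+\Big\{\frac1{e^*(x)}-1\Big\}\{M-m^*(x)\}.$$
We have $\sup T\ge B(M)$. Let $m^*(x')\to M$ and take the supremum over $x$. □

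The order $1/n$ comes from requiring both protections. If only the outcome model is relied on, the average of the $m^*(X_i)$ has no overshoot. If only the propensity model is relied on, keep each observed unit with probability $\eta/e_i$. The mean of the kept outcomes (zero if there are none), divided by $1-(1-\eta)^n$, is unbiased and has exponentially small overshoot.

### 3.2. A Leave-One-Out Inequality

By Lemma 1, matching Theorem 1 requires weights that are exactly unbiased and satisfy two one-sided calibration constraints on every sample. Ordinary calibration [10] enforces such constraints but loses unbiasedness. We shall obtain both properties by duality, for which we need to control the effect of deleting a unit on the calibration multipliers.

Fix $\mathbf X$ and set
$$s=\frac{(K_+,K_-)}{2M},\qquad b=\sum_{i=1}^nv_i+s.$$
By (2), $c_iv_i\le s$ for all $i$. For $d\in\mathbb R^n$, $\lambda>0$ and $S\subseteq\{1,\dots,n\}$, define
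$$F_S(\alpha)=\langle\alpha,b\rangle+\frac12\sum_{k\in S}(d_k-\langle\alpha,v_k\rangle)_+^2,\qquad G_S(\alpha)=F_S(\alpha)+\frac\lambda2\|\alpha\|^2.$$
Let $\alpha^S$ be the unique minimizer of $G_S$ on $[0,\infty)^2$, and put $\rho_k^S=d_k-\langle\alpha^S,v_k\rangle$ for $k=1,\dots,n$.

**Lemma 2.** *For $i\in S$, let $y_i=(\rho_i^S)_+$ and $\Delta_i=\rho_i^{S\setminus i}-\rho_i^S$. Let $y_{\max}=\max_{i\in S}y_i$, with value zero if $S$ is empty. Then*
$$\sum_{i\in S}c_i\Delta_i\le\langle\alpha^S,s\rangle+\frac{17}\eta\,y_{\max}.$$

The coefficient of $\langle\alpha^S,s\rangle$ is exactly one. This is what makes the resulting range sharp.

**Proof.** Write $\alpha=\alpha^S$. For a given $i\in S$, put
$$\alpha'=\alpha^{S\setminus i},\qquad\beta=\alpha-\alpha',\qquad\beta(u)=(1-u)\beta_0+u\beta_1,\qquad y_k'=(\rho_k^S+\beta(u_k))_+.$$
Then $\Delta_i=\beta(u_i)$ and $\beta\le\alpha$.

*Step 1: a variational inequality.* Optimality gives $\langle\nabla G_S(\alpha),-\beta\rangle\ge0$ and $\langle\nabla G_{S\setminus i}(\alpha'),\beta\rangle\ge0$. Adding these inequalities yields
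$$\lambda\|\beta\|^2+\sum_{k\in S\setminus i}(y_k'-y_k)\beta(u_k)\le y_i\Delta_i.\tag{5}$$
Every term on the left is nonnegative. Hence $\Delta_i=0$ if $y_i=0$, and $\Delta_i\ge0$ in all cases.

Call $k\in S$ *active* if $y_k>0$. For active $k$, the $k$th term in (5) equals $\beta(u_k)^2$ if $\beta(u_k)\ge-y_k$, and exceeds $y_k^2$ otherwise.

Order the active units by increasing $u_k$, breaking ties arbitrarily. Since $\beta(\cdot)$ is affine, all active units on one side of $i$ have $\beta(u_k)\ge\Delta_i$. Thus (5) implies
$$\Delta_i\le y_i/r\quad\text{if $i$ has at least $r\ge1$ active units on each side.}\tag{6}$$

*Step 2: the two end units.* Suppose that $i$ is the first of at least two active units, and let $k$ be another active unit. We claim that $\Delta_i\le(1-u_i)\alpha_0+y_i$.

- If $\beta_1\ge\beta_0$, then $\beta(u_k)\ge\Delta_i$, and (5) gives $\Delta_i\le y_i$.
- If $\beta_1\le0$, then $\Delta_i\le(1-u_i)\beta_0\le(1-u_i)\alpha_0$.
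- If $\beta_0>\beta_1>0$, both coordinates of $\alpha$ are positive, so $\nabla G_S(\alpha)=0\le\nabla G_{S\setminus i}(\alpha')$. Subtracting the gradients and summing the two coordinates gives $\sum_{j\in S\setminus i}(y_j'-y_j)\le y_i$. All these summands are nonnegative, and the $k$th equals $\beta(u_k)\ge\beta_1$. Hence $\beta_1\le y_i$, and the claim follows.

By symmetry, the last active unit satisfies $\Delta_i\le u_i\alpha_1+y_i$. A sole active unit satisfies $\Delta_i\le\langle\alpha,v_i\rangle$. Define
$$a_i=(1-u_i)\alpha_0\mathbf 1\{i\text{ is first}\}+u_i\alpha_1\mathbf 1\{i\text{ is last}\}.$$
Together with (6), these bounds show that $\Delta_i\le a_i+y_i$ for every active $i$. Also, $\sum_ic_ia_i\le\langle\alpha,s\rangle$. Since $c_i\le1/\eta$, it remains to prove
$$\sum_{i\text{ active}}(\Delta_i-a_i)_+\le17y_{\max}.\tag{7}$$

*Step 3: units of comparable weight.* For $h\in\{y_{\max},y_{\max}/2,y_{\max}/4,\dots\}$, let $\mathcal A_h$ consist of the active units with $h/2<y_i\le h$. For $i\in\mathcal A_h$, let $r_i$ be the smaller of the numbers of members of $\mathcal A_h$ before and after $i$. Each value of $r_i$ occurs at most twice in $\mathcal A_h$. By Step 2 and (6), the members with $r_i\le3$ contribute at most
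$$2h\,(1+1+1/2+1/3)=17h/3$$
to (7).

If $r_i\ge4$, then $\Delta_i\le h/4$, so $y_i\Delta_i\le h^2/4<y_k^2$ for every $k\in\mathcal A_h$. Consequently, the terms of (5) indexed by $\mathcal A_h\setminus i$ all equal $\beta(u_k)^2$. With $H=\sum_{k\in\mathcal A_h}v_kv_k^\top$, we obtain
$$\beta^\top H\beta\le y_i\Delta_i+\Delta_i^2\le5h\Delta_i/4.$$
Let $\ell_i=v_i^\top H^+v_i$, where $H^+$ is the pseudoinverse. Since $v_i$ lies in the range of $H$, Cauchy–Schwarz gives $\Delta_i^2\le\ell_i\,\beta^\top H\beta$. Therefore $\Delta_i\le5h\ell_i/4$. As $\sum_{i\in\mathcal A_h}\ell_i=\operatorname{rank}H\le2$, these members contribute at most $5h/2$.

The class $\mathcal A_h$ thus contributes at most $49h/6$. Summing over $h$ gives $49y_{\max}/3$, which proves (7). □

### 3.3. Attainment of the Lower Bound

Let $S=\{i:Z_i=1\}$. Deleting $i$ from a set multiplies the probability of that set by $c_i$. Hence, for any functions $f_i$,
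$$E^*\sum_{i\notin S}f_i(S)=E^*\sum_{i\in S}c_if_i(S\setminus i).\tag{8}$$
This is the Bernoulli form of the exchange argument behind the sampling lemma of Gärtner and Welzl [11] in randomized linear programming. Below, $\|\cdot\|_2$ denotes the $L^2$ norm under the law of $X$.

**Theorem 2.** *For every $n$ and every pair of working models, there is an exactly doubly robust estimator $\widehat\tau_{\rm opt}$ of the form (1) such that, on every sample,*
$$-M-\frac{K_-}n\le\widehat\tau_{\rm opt}\le M+\frac{K_+}n.\tag{9}$$
*If $e=e^*$, then*
$$E|\widehat\tau_{\rm opt}-\widehat\tau|\le\frac{18M}{n\eta}+\frac{18\|m-m^*\|_2}{\eta\sqrt n}.\tag{10}$$
*If both models are correct, then*
$$\operatorname{Var}(\widehat\tau_{\rm opt})-\operatorname{Var}(\widehat\tau^*)=E(\widehat\tau_{\rm opt}-\widehat\tau^*)^2\le\Big(\frac{18M}{n\eta}\Big)^2.\tag{11}$$

**Proof.** Fix $\mathbf X$. Let $\mathcal C_S$ be the set of nonnegative $w\in\mathbb R^n$ that are supported on $S$ and satisfy $\sum_iw_iv_i\le b$. It is nonempty, convex and compact. Consider
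$$V=\min\Big\{\tfrac12E^*\|w(S)\|^2:\ w(S)\in\mathcal C_S\text{ for all }S,\ \ E^*w_i(S)=1\text{ for all }i\Big\},$$
with $V=\infty$ if the constraints are infeasible.

Attach multipliers $d_i$ to the equality constraints. The Lagrangian is continuous and convex on the compact convex set $\prod_S\mathcal C_S$, and it is affine in $d$. The minimax theorem [12] therefore gives
$$V=\sup_{d\in\mathbb R^n}\Big\{\sum_id_i-E^*\phi_d(S)\Big\},\qquad\phi_d(S)=\max_{w\in\mathcal C_S}\sum_i\Big(d_iw_i-\frac{w_i^2}2\Big).$$
By quadratic programming duality, $\phi_d(S)=\min_{\alpha\ge0}F_S(\alpha)$, and the minimum is attained. In particular, $F_S(\alpha^S)\to\phi_d(S)$ as $\lambda\to0$.

Fix $d$ and $\lambda$, and use the notation of Lemma 2. We have
$$\sum_id_i-F_S(\alpha^S)=\sum_{i=1}^n\rho_i^S-\langle\alpha^S,s\rangle-\frac12\sum_{i\in S}y_i^2.$$
Apply (8) to the terms with $i\notin S$. Then use $1+c_i=1/e_i$, $\rho_i^S\le y_i$ and Lemma 2 to obtain
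$$\begin{aligned}\sum_id_i-E^*F_S(\alpha^S)&=E^*\Big[\sum_{i\in S}\Big(\frac{\rho_i^S}{e_i}-\frac{y_i^2}2+c_i\Delta_i\Big)-\langle\alpha^S,s\rangle\Big]\\&\le E^*\Big[\sum_{i\in S}\frac1{2e_i^2}-\frac{\|\zeta\|^2}2+\frac{17}\eta y_{\max}\Big],\end{aligned}$$
where $\zeta=(y_i-1/e_i)_{i\in S}$. Since $y_{\max}\le1/\eta+\|\zeta\|$, the last two terms sum to at most $(17+17^2/2)/\eta^2$. Letting $\lambda\to0$, we conclude that
$$2V\le\sum_i\frac1{e_i}+\frac{323}{\eta^2}<\infty.$$

Thus the constraints are feasible, and a minimizer satisfies
$$E^*\sum_i\Big(w_i-\frac{Z_i}{e_i}\Big)^2=2V-\sum_i\frac1{e_i}\le\Big(\frac{18}\eta\Big)^2.\tag{12}$$
The feasible weight systems satisfying the bound (12) form a nonempty compact set, whose graph as a function of $(e_i,u_i)_{i\le n}$ is closed. Its lexicographically smallest element is therefore a measurable choice. Let $\widehat\tau_{\rm opt}$ use these weights. Lemma 1 gives exact double robustness and (9).

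Finally, with $\xi_i=w_i-Z_i/e_i$,
$$\widehat\tau_{\rm opt}-\widehat\tau=\frac1n\sum_i\xi_i\{Y_i-m(X_i)\}+\frac1n\sum_i\xi_i\delta(X_i).$$
Given $(\mathbf X,\mathbf Z)$, the residuals are independent and centered, with variances at most $M^2$. If $e=e^*$, then (12) bounds the second moment of the first term by $\{18M/(n\eta)\}^2$. Cauchy–Schwarz applied to the second term gives (10).

If also $m=m^*$, the second term vanishes. The first is uncorrelated with $\widehat\tau^*$, because $E^*(\xi_iZ_i)=E^*\xi_i=0$. This proves (11). □

Theorems 1 and 2 show that (9) is the smallest possible range whenever $m^*$ has infimum $-M$ and supremum $M$. This covers, for example, a logistic regression for a binary outcome whose linear predictor is unbounded in both directions. Taking $e^*\equiv\eta$ gives the worst case.

**Corollary 1.** *If the covariate space has at least two points, then for every $n\ge1$,*
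$$\sup_{e^*,m^*}\ \inf_{T\text{ exactly doubly robust}}\ \sup|T|=M\Big\{1+\frac{2(1-\eta)}{n\eta}\Big\}.$$

The right-hand side equals $(2/\eta-1)M$ only when $n=1$.

## 4. Construction of Explicit Weights and Error Bounds

The weights of Theorem 2 come from a convex program over all missingness patterns. We now allow a slightly larger overshoot and obtain weights that are uniformly bounded and easy to simulate.

### 4.1. Sequential Weights

Each unit deposits $v_i$ into a two-dimensional stock, and each observed unit withdraws a whole multiple of $v_i$. The withdrawals are designed to keep the law of the stock unchanged. Preserving a fixed law along arbitrary directions is an idea used by Liu et al. [13] for Gaussian walks in discrepancy theory. The independence in Lemma 3 is an analogue of Burke's theorem for queues [14,15].

Choose $0<\kappa\le\eta/2$. Put $q=1-\kappa$, $\theta=-\log q\ge\kappa$ and $p_i=(1-e_i)/q<1$. Given the data, draw the following independently:

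- a vector $R_0$ with two independent exponential coordinates of rate $\theta$;
- positive integers $W_1,\dots,W_n$ with $P(W_i>k)=p_i^k$ for $k\ge1$.

For $i=1,\dots,n$, set
$$J_i=\max\{j\in\mathbb Z:jv_i\le R_{i-1}\},\qquad\omega_i=Z_i\min(W_i,J_i+1),\qquad R_i=R_{i-1}+(1-\omega_i)v_i.$$
Let $w_i=E(\omega_i\mid\mathbf X,\mathbf Z)$, and denote the resulting estimator (1) by $\widehat\tau_\kappa$.

The stock is never negative, and $\sum_i(\omega_i-1)v_i=R_0-R_n$. The mean of $W_i$ is $\overline W_i=(1-\kappa)/(e_i-\kappa)$. Hence, on every sample,
$$Z_i\le w_i\le Z_i\overline W_i\le\frac2\eta,\qquad\sum_iw_iv_i\le\sum_iv_i+\frac{(1,1)}\kappa.\tag{13}$$

**Lemma 3.** *Under $E^*$, every $R_i$ has the law of $R_0$. Given $Z_i=1$, the variable $\omega_i$ is independent of $R_i$ and is geometric on $\{1,2,\dots\}$ with mean $1/e_i$. Consequently, $E^*w_i=1$. Moreover,*
$$\log E^*\exp\Big\{\sum_it_i(w_i-1)\Big\}\le4\sum_ic_it_i^2\qquad\text{if }\max_i|t_i|\le\eta/4.\tag{14}$$

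**Proof.** Suppose that $R_{i-1}$ has density $\pi(r)=\theta^2q^{r_0+r_1}$ on $[0,\infty)^2$. Recall that the coordinates of $v_i$ sum to one. The joint density of $\{Z_i=0,R_i=r\}$ is therefore
$$(1-e_i)\pi(r-v_i)\mathbf 1\{r\ge v_i\}=p_i\pi(r)\mathbf 1\{r\ge v_i\}.$$

The event $\{Z_i=1,\omega_i=k,R_i=r\}$ requires $R_{i-1}=r+(k-1)v_i$. It also requires $W_i=k$ if $r\ge v_i$, and $W_i\ge k$ otherwise. Since $p_iq=1-e_i$, its density is
$$e_i(1-e_i)^{k-1}\cdot\pi(r)\big(1-p_i\mathbf 1\{r\ge v_i\}\big).$$
The product form gives the independence and the geometric law. Summing over $k$ and adding the case $Z_i=0$ returns $\pi(r)$. The first assertions follow by induction.

For (14), put $\gamma_i=2t_i$ and $z_i=\exp(\gamma_i)-1$. Since $|\gamma_i|\le\eta/2$, we have $c_iz_i\le(1-\eta)/(2-\eta)$. The geometric law thus has the finite log moment generating function $g_i=\gamma_i-\log(1-c_iz_i)$ at $\gamma_i$.

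Let $L_i=\exp(\gamma_i\omega_i-Z_ig_i)$. By the first part, $L_i$ has conditional mean one given $Z_i$, $R_i$ and $(Z_k,W_k)_{k>i}$. These variables determine $L_{i+1},\dots,L_n$. Integrating out $L_1,L_2,\dots$ in turn gives $E^*\prod_iL_i=1$. By Cauchy–Schwarz and the independence of the $Z_i$,
$$\Big[E^*\exp\Big\{\sum_it_i(\omega_i-1)\Big\}\Big]^2\le\prod_iE^*\exp(Z_ig_i-\gamma_i)=\prod_i\Big\{1+\frac{2c_i(\cosh\gamma_i-1)}{1-c_iz_i}\Big\}.$$
Here $2(\cosh\gamma_i-1)\le(1+\eta/2)\gamma_i^2$ and $(1-c_iz_i)^{-1}\le2-\eta$. Each factor is therefore at most $1+2c_i\gamma_i^2\le\exp(8c_it_i^2)$. Conditional Jensen's inequality replaces $\omega_i$ by $w_i$. □

**Theorem 3.** *The estimator $\widehat\tau_\kappa$ is exactly doubly robust. With $N_0=\sum_i(1-Z_i)$, every sample satisfies*
$$|\widehat\tau_\kappa|\le M\Big(1+\frac2{n\kappa}\Big),\qquad\Big|n\widehat\tau_\kappa-\sum_iZ_iY_i\Big|\le M\Big(N_0+\frac2\kappa\Big).\tag{15}$$
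*If both models are correct, then $\operatorname{Var}(\widehat\tau_\kappa)\le\operatorname{Var}(\widehat\tau^*)/(1-\kappa/\eta)$.*

**Proof.** Exact double robustness and the first bound follow from Lemmas 1 and 3 and (13).

Since $w_i\ge Z_i$, the quantity $n\widehat\tau_\kappa-\sum_iZ_iY_i$ is nondecreasing in each observed outcome. Setting all these outcomes to $M$, or all to $-M$, and applying the first bound gives the second.

For the variance, use (3) with $\delta=0$ and
$$E^*w_i^2\le\overline W_i\,E^*w_i\le\frac1{e_i(1-\kappa/\eta)}.$$
The corresponding second moment for the oracle weights is $1/e_i$. □

The second bound in (15) concerns the unobserved group. When $N_0>0$, the implied estimate $(n\widehat\tau_\kappa-\sum_iZ_iY_i)/N_0$ of $\tau_0=E(Y\mid Z=0)$ leaves $[-M,M]$ by at most $2M/(\kappa N_0)$. The same formula with AIPW gives the estimator of $\tau_0$ studied in [2], whose overshoot can reach $K_+(n-N_0)/N_0$. We make no unbiasedness claim for these ratios.

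One run of the recursion takes $O(n)$ operations. Replacing $w_i$ by the average of $\omega_i$ over any fixed number of runs preserves exact double robustness. The bounds (15) then hold with $1/\kappa$ replaced by the larger coordinate of the average initial stock.

### 4.2. Error Bounds for Sub-Gaussian Outcomes

In this subsection the outcome may be unbounded. We assume that, for all real $t$,
$$E\exp[t\{m(X)-\tau\}]\le\exp(\nu^2t^2/2),\qquad E\big(\exp[t\{Y-m(X)\}]\mid X\big)\le\exp(\sigma^2t^2/2),\tag{16}$$
and that $D=\sup_x|m(x)-m^*(x)|<\infty$. If no bound $M$ is available, run the recursion with $u_i=1/2$. Lemma 3 and (13) are unaffected. For bounded outcomes, (16) holds with $\nu=\sigma=M$, and $D\le2M$.

**Theorem 4.** *Let $1/n\le\kappa\le\eta/2$, and suppose that $e=e^*$ or $m=m^*$. Under (16), for every $0<\epsilon<1$,*
$$|\widehat\tau_\kappa-\tau|\le\sqrt{\Big(\nu^2+\frac{6\sigma^2+32D^2}\eta\Big)\frac{2\log(2/\epsilon)}n}\tag{17}$$
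*with probability at least $1-\epsilon$.*

**Proof.** By (13), $\sum_iw_i\le n+2/\kappa\le3n$, so $\sum_iw_i^2\le6n/\eta$. Hence
$$\log E\Big(\exp\Big[t\sum_iw_i\{Y_i-m(X_i)\}\Big]\ \Big|\ \mathbf X,\mathbf Z\Big)\le\frac{3n\sigma^2t^2}\eta.$$

Let $Q=\sum_i(w_i-1)\delta(X_i)$. We claim that $\log E\{\exp(tQ)\mid\mathbf X\}\le16nD^2t^2/\eta$ for all $t$. This is trivial if $m=m^*$, so let $e=e^*$. For $|t|D\le\eta/4$, it follows from (14). For larger $|t|$, it follows from $|Q|\le4nD$.

Applying these two bounds and then (16) to (3) gives
$$\log E\exp\{tn(\widehat\tau_\kappa-\tau)\}\le\frac{nt^2}2\Big(\nu^2+\frac{6\sigma^2+32D^2}\eta\Big).$$
The Chernoff bound completes the proof. □

The corresponding bounds in [2] have effective sample size $n\eta^2$. For bounded outcomes in randomized experiments, Sandoval et al. [16] showed that a sharper analysis of inverse weighting yields the optimal effective sample size $n\eta$.

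For sub-Gaussian outcomes, no analysis of AIPW can do so uniformly in $\epsilon$. To see this, take $e\equiv\eta$, $m\equiv0$ and $Y\sim N(0,\sigma^2)$. With probability $\eta^n$, all units are observed, and then $\widehat\tau^*\sim N(0,\sigma^2/(n\eta^2))$. As $\epsilon\to0$, any valid error bound for $\widehat\tau^*$ is therefore at least
$$\{1-o(1)\}\sqrt{\frac{2\sigma^2\log(1/\epsilon)}{n\eta^2}}.$$
In contrast, (17) has effective sample size $n\eta$ for all $\epsilon$, under either model, with a single exactly unbiased estimator.

### 4.3. Estimated Nuisance Models

We use cross-fitting [17]. Split the sample into two halves. On each half, compute $\widehat\tau_\kappa$ with working models $\widehat e$ and $\widehat m$ fitted on the other half. Let $\widehat\tau_\kappa^{\rm cf}$ be the average of the two results, weighted by their sample sizes.

**Assumption 3** (Nuisance rates)**.** *On each half, $\eta\le\widehat e\le1-\eta$ and $|\widehat m|\le M$. The errors $\|\widehat e-e\|_2$ and $\|\widehat m-m\|_2$ are $o_p(1)$, and their product is $o_p(n^{-1/2})$.*

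**Theorem 5.** *Suppose that $|Y|\le M$ and Assumption 3 holds, and let $\kappa=\kappa_n\to0$. Then $|\widehat\tau_\kappa^{\rm cf}|\le M\{1+4/(n\kappa)\}$ on every sample, and*
$$\sqrt n\,(\widehat\tau_\kappa^{\rm cf}-\widehat\tau^*)\to_p0.$$

**Proof.** The range bound follows from (15). Consider one half, of size $N$, and condition throughout on the other half. Thus $e^*=\widehat e$ and $m^*=\widehat m$ are fixed. By (3), the difference from the oracle estimator on this half is
$$\frac1N\sum_i(w_i-1)\delta(X_i)+\frac1N\sum_i\Big\{w_i-\frac{Z_i}{e(X_i)}\Big\}\{Y_i-m(X_i)\}.\tag{18}$$

For any $t\in\mathbb R^N$, let $Q_t=\sum_it_i(w_i-1)$. Use (14) for the coordinates with $|t_i|\le\eta/4$, and $|w_i-1|\le2/\eta$ for the others. This gives $\log E^*\exp(Q_t)\le8\|t\|^2/\eta^2$.

The relative entropy of the true law of $\mathbf Z$ given $\mathbf X$ with respect to its working law satisfies
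$$\mathrm{KL}\le\sum_i\frac{\{e(X_i)-e_i\}^2}{\eta(1-\eta)}.$$
Apply the entropy inequality $E(g\mid\mathbf X)\le\mathrm{KL}+\log E^*\exp(g)$ (see [18], Chapter 4) to $g=\lambda|Q_t|$. Optimizing over $\lambda>0$ gives
$$E(|Q_t|\mid\mathbf X)\le\frac6\eta\|t\|\sqrt{\mathrm{KL}+1}.$$
Take $t_i=f(X_i)$ and apply Cauchy–Schwarz over $\mathbf X$. For a constant $C_\eta$ depending only on $\eta$,
$$E\Big|\frac1N\sum_if(X_i)(w_i-1)\Big|\le C_\eta\|f\|_2\big(\|\widehat e-e\|_2+N^{-1/2}\big).\tag{19}$$
With $f=\delta$, this shows that the first term of (18) is $o_p(n^{-1/2})$.

Next, $Z_i\overline W_i-w_i\ge0$ by (13), and $E(Z_i\overline W_i)-1=E[e(X_i)\{\overline W_i-1/e(X_i)\}]$. It follows that
$$\frac1N\sum_iE\Big|w_i-\frac{Z_i}{e(X_i)}\Big|\le E\Big|\frac1N\sum_i(w_i-1)\Big|+2E\Big|\overline W_1-\frac1{e(X_1)}\Big|.$$
The first term on the right is $o_p(1)$ by (19) with $f=1$. The second is $o_p(1)$ because $\kappa\to0$ and $\|\widehat e-e\|_2\to_p0$. Since $|w_i-Z_i/e(X_i)|\le2/\eta$, the second term of (18) has conditional second moment $o_p(n^{-1})$. Combining the two halves proves the result. □

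Because $\kappa_n$ may tend to zero arbitrarily slowly, first-order equivalence to the oracle is compatible with an overshoot of order arbitrarily close to $1/n$. If the true propensity score is used, conditioning on the training half shows that $\widehat\tau_\kappa^{\rm cf}$ is exactly unbiased for any outcome learner with values in $[-M,M]$.

## 5. Numerical Comparison

Consider a binary outcome $Y\in\{0,1\}$, a working propensity $e^*\equiv\eta=0.05$, and a working regression whose values fill $(0,1)$. Table 1 evaluates (2), (9) and (15) after shifting the outcome by $1/2$. The entries are computed from these formulas and involve no simulation.

**Table 1.** Intervals containing every possible value of each estimator. All four estimators are exactly doubly robust.

| Estimator | $n=1000$ | $n=10{,}000$ |
|---|---|---|
| AIPW (sharp) | $[-19,\ 20]$ | $[-19,\ 20]$ |
| $\widehat\tau_{\rm opt}$ (best possible) | $[-0.019,\ 1.019]$ | $[-0.0019,\ 1.0019]$ |
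| $\widehat\tau_\kappa$, $\kappa=\eta/2$ | $[-0.04,\ 1.04]$ | $[-0.004,\ 1.004]$ |
| $\widehat\tau_\kappa$, $\kappa=\eta/10$ | $[-0.2,\ 1.2]$ | $[-0.02,\ 1.02]$ |

When both models are correct, the variances in the last two rows are at most $2$ and $10/9$ times the oracle variance, respectively.

## 6. Discussion: Relation to Causal Inference

The two constructions serve different purposes. The estimator $\widehat\tau_{\rm opt}$ settles the range question exactly. However, we have not given an efficient algorithm for it, or an error bound when only the outcome model is correct. The estimator $\widehat\tau_\kappa$ is easy to simulate and has error bounds under either model. For $\kappa=\eta/2$, its overshoot is at most $2/(1-\eta)$ times the worst-case optimum. We do not know whether one estimator can satisfy both (9) and a bound of the form (17). When $m^*$ stays away from $\pm M$, the guarantee (9) still holds, but Theorem 1 does not show that it is optimal.

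Both constructions apply to a binary treatment $Z$ with potential outcomes $Y(1),Y(0)\in[-M,M]$. Assume consistency and unconfoundedness, with true and working propensity scores in $[\eta,1-\eta]$. Apply Theorem 2 with observation indicator $Z$ for $E\{Y(1)\}$, and with $1-Z$ for $E\{Y(0)\}$. The difference is exactly unbiased for the average causal effect if the propensity model is correct or if both outcome models are correct. It leaves the parameter space $[-2M,2M]$ by at most $4M(1-\eta)/(n\eta)$. When all the models are correct, it differs from the oracle AIPW contrast by at most $36M/(n\eta)$ in $L^2$.
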